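# Stability of Switched Systems under Fixed-Step Event Detection near a Fold of Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator that checks a switching condition only at the ticks of a clock is stable whenever its step is below the maximum stable delay σ. We ask whether larger steps are stable too. We consider two-mode systems, in any dimension, that are close to losing global stability through a nondegenerate fold of crossing cycles, so that σ is small. For steps near σ, we prove that stability is equivalent to the absence of lattice points in an explicit set of dwell times. Under a non-resonance condition, every step between $(1+o(1))\sigma$ and a fixed constant is unstable. If the cycle has two transitions and satisfies a twist condition, the first unstable step is $\sigma+O(\sigma^2)$, and this exponent is optimal. Stable and unstable steps then alternate over an interval of length of order $\sigma^{4/3}$. For cycles with $m\ge4$ transitions and Diophantine data, the two exponents become $1+3/(2m-1)$, for most parameter values, and $1+1/(2m-1)$.

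## I. Introduction

A fixed-step simulator without event location notices a transition at the first tick after it becomes due. A digital relay controller does the same. Such late transitions can sustain oscillations that the true system does not have. Legat et al. [1] introduced the Maximum Stable Delay (MSD) σ, the threshold below which no choice of transition delays destroys stability, and proposed it as a guide to the step size.

The MSD protects against an adversary who chooses each delay separately. A clock has no such freedom, since the step and the initial state determine its delays. One might therefore expect the MSD to be a conservative bound on the step.

**Contributions.** We determine how conservative it is near a nondegenerate fold of crossing cycles (Assumptions 1–3). As in [1], the flow within each mode is exact.

In Section IV we show that, for steps near σ, every non-convergent trajectory locks to the clock: it eventually repeats the same numbers of steps between transitions in every revolution. This gives an exact stability criterion (Theorem 1). Instability of a step becomes an integer feasibility problem, whose continuous relaxation defines the MSD.

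In Section V we analyse that problem. Under a non-resonance condition, the MSD is asymptotically necessary as well as sufficient among small steps (Theorem 2). Under twist and Diophantine conditions, we find the exponents that govern the first unstable step and the last stable one (Theorems 3 and 4). We also give a non-asymptotic bound and verify the assumptions for a relay oscillator.

**Related Work.** The closest work is [1]. For a class of planar systems, it identifies the MSD with the threshold at which a closed orbit appears. It does not ask whether a clock can produce that orbit. The survey [2] covers stability under aperiodic sampling, and [3] studies when sufficiently fast sampling preserves exponential stability.

Describing relay oscillations by their switching times is classical [4], [5]. So is the observation, made with describing functions in [6, Ch. 9], that an oscillation commensurate with the clock may see any lag between zero and one step. Oscillations of discrete-time relay loops are studied in [7]. Constructing periodic orbits can only prove instability, and sampling can also create chaos, as [8] shows near a sliding cycle. Our criterion accounts for all trajectories.

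Lemma 1 is a standard robustness argument of the kind developed in [9], [10]. Lemma 2 has the form of a strict dissipation inequality from turnpike theory [11]. Our arithmetic tool is Khinchin's flatness theorem [12]. To our knowledge, the locking argument, the criterion and the exponents are new.

## II. Motivating Example: Relay-Driven Oscillator

Consider a damped oscillator that is pushed whenever its velocity exceeds a threshold:

$$\ddot x+2\zeta\dot x+(1+\zeta^2)x=\begin{cases}0,&\dot x<1\quad\text{(mode 1)},\\ F,&\dot x>1\quad\text{(mode 2)}.\end{cases}\tag{1}$$

For small $\zeta>0$, a self-oscillation appears at a force $F_0\approx2\pi\zeta$. For $F$ slightly below $F_0$, every motion comes to rest, and the MSD is of order $F_0-F$ (Proposition 2). The worst adversary switches the force on immediately and off as late as possible.

A clock of step $h$ delays both transitions by amounts between $0$ and $h$. Replacing these delays by their nominal mean $h/2$ predicts stability for all $h<2\sigma$.

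This leads to our **question**: which steps above σ are really stable?

## III. Problem Formulation

We state the definitions of [1] in terms of trajectories.

**Definition 1.** A *bi-modal hybrid automaton* $\mathcal S$ consists of smooth, globally Lipschitz vector fields $f_1,f_2$ on $\mathbb R^n$ and a smooth function $g$. Its domains are $\mathrm{Dom}(1)=\{g\le0\}$ and $\mathrm{Dom}(2)=\{g\ge0\}$, and its switching surface is $G=\{g=0\}$.

We consider pairs $(q,x)$ on $[0,\infty)$ with $x$ continuous and $\dot x=f_q(x)$. The mode $q$ is right-continuous and has locally finitely many jumps, called *transitions*.

**Definition 2.** The pair is a trajectory of the *transition-delayed system* $\mathcal S_H$ if, on each maximal interval where $q$ is constant, $x$ starts in $\mathrm{Dom}(q)$ and never stays outside it for more than $H$ consecutive time units.

**Definition 3.** The pair is a trajectory of the *clocked system* $\mathcal S[h]$ if, for each integer $i\ge0$, the mode is constant on $[ih,(i+1)h)$ and $x(ih)\in\mathrm{Dom}(q(ih))$.

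An equilibrium $x^*$ is *globally asymptotically stable* (GAS) if it is Lyapunov stable and attracts all trajectories. The MSD is
$$\sigma=\sup\{H: x^*\text{ is GAS for }\mathcal S_H\}.$$

A step $h$ is *stable* if $x^*$ is GAS for $\mathcal S[h]$, and *unstable* otherwise. Every trajectory of $\mathcal S[h]$ is a trajectory of $\mathcal S_h$, so all steps below σ are stable.

**Problem 1.** Given a cutoff $h_0$, compare σ with
$$h_-=\inf\{h:h\text{ is unstable}\},\qquad h_+=\sup\{h\le h_0:h\text{ is stable}\}.$$

We study families $\mathcal S^\mu$ whose vector fields depend smoothly on μ and for which $\sigma\to0$ as $\mu\downarrow0$. The cutoff will be small but independent of μ. The letters $c,C$ denote positive constants, independent of μ and of the step, whose values may change from line to line.

## IV. Integer points and stability

Our first assumption says that, at $\mu=0$, a single cycle obstructs stability. A *Filippov solution* is an absolutely continuous solution of $\dot x\in\mathrm{conv}\{f_q(x):x\in\mathrm{Dom}(q)\}$.

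**Assumption 1.**

(a) We have $g(x^*)<0$ and $f_1^\mu(x^*)=0$, and $Df_1^0(x^*)$ is Hurwitz.

(b) There is a compact set in which every trajectory of $\mathcal S^\mu_H$ eventually stays, for all small $\mu\ge0$ and $H>0$.

(c) The system $\mathcal S^0$ has a periodic orbit Γ that meets $G$ exactly at $p_1,\dots,p_m$, in this order, where $m\ge2$. At these points, $(\nabla g\cdot f_1^0)(\nabla g\cdot f_2^0)>0$.

(d) Every Filippov solution of $\mathcal S^0$ that is defined and bounded on $\mathbb R$ either runs along Γ or tends to $x^*$ as $t\to+\infty$.

**Lemma 1.** *Let $U$ be an open neighbourhood of Γ. Under Assumption 1, for small μ and $H$, the point $x^*$ is Lyapunov stable for $\mathcal S_H^\mu$, and every trajectory either converges to $x^*$ or eventually stays in $U$.*

Let $z\in\mathbb R^{n-1}$ be a coordinate on $G$ centred at $p_1$. For small $d\in\mathbb R^m$, start at $z$ and follow one revolution, running the incoming mode for an additional signed time $d_j$ at the $j$th crossing. This defines a Poincaré map $P_\mu(z,d)$.

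The *dwell times* of a revolution are the $m$ times between consecutive transitions. They form a vector $\Theta_\mu(z,d,d')$, where $d'$ is the delay vector of the next revolution. Both maps are smooth by transversality.

For thin $U$ and small $\mu,H$, a trajectory that stays in $U$ makes exactly one transition for each crossing. It therefore yields infinite sequences
$$z_{i+1}=P_\mu(z_i,d_i),\qquad \tau_i=\Theta_\mu(z_i,d_i,d_{i+1}),\qquad d_i\in[0,H]^m,\tag{2}$$
with $z_i$ as small as we wish.

In the next assumption, derivatives are taken at $(z,d,\mu)=0$.

**Assumption 2.** The matrix $A=\partial_zP$ has a simple eigenvalue 1, and its other eigenvalues have modulus less than 1. There are right and left eigenvectors $e,\ell$ for the eigenvalue 1, with $\ell e=1$, such that
$$a=-\tfrac12\ell\,\partial_z^2P(e,e)>0,\qquad b=-\ell\,\partial_\mu P>0.$$
The vector $\beta=\ell\,\partial_dP\in\mathbb R^m$ has no zero entry and at least one positive entry.

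Thus Γ disappears in a fold when $\mu>0$, and delaying some transition counteracts this. The worst delay pattern is $u\in\{0,1\}^m$, where $u_j=1$ exactly when $\beta_j>0$.

**Lemma 2.** *Under Assumptions 1 and 2, there are smooth functions $z_\mu=O(\mu)$ and $H_\mu=b\mu/(\beta\cdot u)+O(\mu^2)$ such that $z_\mu$ is a fixed point of $P_\mu(\cdot,H_\mu u)$ with eigenvalue 1. Let $e_\mu,\ell_\mu$ be its eigenvectors continuing $e,\ell$, with $\ell_\mu e_\mu=1$. Write $z=z_\mu+\xi e_\mu+y$ with $\ell_\mu y=0$.*

*There are a norm $\|\cdot\|$ and constants $\kappa,r>0$ such that*
$$V(z)=\xi+\kappa\|y\|,\qquad E(z,d)=\xi^2+\|y\|+|d-H_\mu u|$$
*satisfy*
$$V(P_\mu(z,d))-V(z)\le-cE(z,d)+C\max(H-H_\mu,0)\tag{3}$$
*for small $\mu\ge0$, whenever $|z|,|d|\le r$ and $d\in[0,H]^m$.*

If $H<H_\mu$, then $E\ge H_\mu-H$, so (3) excludes infinite sequences (2). By Lemma 1, $x^*$ is GAS. If $H\ge H_\mu$, the point $z_\mu$ gives a closed orbit. Hence
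$$\sigma=H_\mu\qquad\text{for small }\mu>0.\tag{4}$$

Define
$$T_\mu=\Theta_\mu(z_\mu,\sigma u,\sigma u),\qquad W_\mu=\partial_z\Theta_\mu(z_\mu,\sigma u,\sigma u)\,e_\mu,$$
and let $T,W$ be their values at $\mu=0$. The vector $T$ lists the dwell times of Γ, and $W$ describes how they change in the neutral direction. We have $T_\mu=T+O(\sigma)$ and $W_\mu=W+O(\sigma)$. Since $|V-\xi|\le CE$, Taylor's formula gives
$$|\Theta_\mu(z,d,d')-T_\mu-V(z)W_\mu|\le C\big(E(z,d)+|d'-\sigma u|\big).\tag{5}$$

We next use dwell times as coordinates for closed orbits. Let $\Phi_\mu^\tau:\mathbb R^n\to\mathbb R^n$ run the $m$ successive modes of Γ, starting with the one that leaves $p_1$, for the prescribed times $\tau\in\mathbb R^m$.

**Assumption 3.** The matrix $M=D\Phi_0^T(p_1)$ has no eigenvalue of modulus 1.

This is automatic for a Hurwitz linear plant under relay feedback.

For small μ and for τ in a fixed small ball $\mathcal N$ around $T$, the map $\Phi_\mu^\tau$ has a unique fixed point near $p_1$. The resulting closed curve has a first crossing $Z_\mu(\tau)$ and a vector of signed delays $D_\mu(\tau)$, both smooth in $(\tau,\mu)$. We choose $\mathcal N$ so that their norms are at most $r$.

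Since $\beta\ne0$, the equation $P_\mu(z,d)=z$ defines an $m$-dimensional manifold $\mathcal M_\mu$. The map $(Z_\mu,D_\mu)$ parametrizes it locally, with inverse $(z,d)\mapsto\Theta_\mu(z,d,d)$. The vector $(e,0)$ is tangent to $\mathcal M_0$, so $W\neq0$. Set
$$K(H)=\{\tau\in\mathcal N:D_\mu(\tau)\in[0,H]^m\}.$$

Each point of $K(H)$ is a closed orbit of $\mathcal S^\mu_H$. Moreover,
$$K(h)\cap h\mathbb Z^m\ne\emptyset\quad\Longrightarrow\quad h\text{ is unstable}.\tag{6}$$
Indeed, start such an orbit at a transition. All its transitions then fall on ticks. The state is outside the active domain only on open intervals of length at most $h$ that end at transitions, and these intervals contain no tick.

The next lemma is the main step towards a converse. A clocked trajectory can increase $V$ over two revolutions only near certain resonant levels, and its gains are too small to carry it from one level to the next.

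**Lemma 3 (Locking).** *Under Assumptions 1–3, there is $\delta\in(0,1]$ with the following property. For small $\mu>0$ and $\sigma\le h\le(1+\delta)\sigma$, the dwell-time vectors of any trajectory of $\mathcal S^\mu[h]$ that does not converge to $x^*$ are eventually constant.*

**Theorem 1.** *Under Assumptions 1–3, for small $\mu>0$, we have $\sigma=\min\{H:K(H)\ne\emptyset\}$. For $0<h\le(1+\delta)\sigma$,*
$$h\text{ is stable}\iff K(h)\cap h\mathbb Z^m=\emptyset.\tag{7}$$
*For these steps, every trajectory of $\mathcal S^\mu[h]$ converges to $x^*$ or to a closed orbit with dwell times in $K(h)\cap h\mathbb Z^m$.*

*Proof.* We have $T_\mu\in K(\sigma)$, and $K(H)$ is empty for $H<\sigma$. This proves the first claim and settles steps below σ.

Let $\sigma\le h\le(1+\delta)\sigma$, and take a trajectory that does not converge to $x^*$. By Lemmas 1 and 3, it eventually has a constant dwell-time vector $\tau\in\mathcal N\cap h\mathbb Z^m$. Its states at the first transition of each revolution then form a forward orbit of $\Phi_\mu^\tau$ that stays near $p_1$.

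By Assumption 3 and the stable manifold theorem [13], every forward orbit that stays in a sufficiently small neighbourhood of $p_1$ converges to the fixed point. This neighbourhood is uniform for $(\tau,\mu)$ near $(T,0)$. Thus $d_i\to D_\mu(\tau)$, which gives $\tau\in K(h)$. Together with (6) and Lemma 1, this proves the theorem. ∎

## V. Results

Assumptions 1–3 are in force up to and including Theorem 4, and $\mu>0$ is small. Define
$$\mathcal B(X,Y,\rho)=\{tT+sW+v:\ |t|\le X,\ |s|\le Y,\ |v|\le\rho\}\subset\mathbb R^m,$$
and put $\mathcal R_\eta=\mathcal B(0,\sqrt\eta,\eta)$. The set $K(\sigma+\eta)$ is comparable to this thin rod.

**Lemma 4.** *There is $\eta_0>0$ such that, for $0\le\eta\le\eta_0$, every point of $K(\sigma+\eta)$ is within $C\sqrt\eta$ of $T_\mu$. If also $\eta\ge\sigma^2$, there is a vector $\tau_\eta$ such that*
$$\tau_\eta+c\mathcal R_\eta\subset K(\sigma+\eta)\subset T_\mu+C\mathcal R_\eta.$$

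As $h$ varies, the rod $K(h)/h$ moves approximately in the direction $T$ and sweeps out a plate. Whether the plate meets $\mathbb Z^m$ is controlled by
$$w(X,Y,\rho)=\min_{k\in\mathbb Z^m\setminus\{0\}}\big(X|k\cdot T|+Y|k\cdot W|+\rho|k|\big).$$

**Lemma 5.**

(a) *Let $h=\sigma+\eta$ with $\sigma^2\le\eta\le\eta_0$. If $K(h)\cap h\mathbb Z^m=\emptyset$, then some nonzero $k\in\mathbb Z^m$ satisfies $|k|\le Ch/\eta$ and $|k\cdot W|\le Ch/\sqrt\eta$.*

(b) *Suppose that $T,W$ are linearly independent. There is $C_0$ with the following property. Let $I\subset[\sigma+\eta,\sigma+2\eta]$ be a closed interval of length $L$, where $\sigma^2\le L\le\eta\le\delta\sigma/2$. If*
$$w(L/\sigma^2,\sqrt\eta/\sigma,\eta/\sigma)\ge C_0,$$
*then $I$ contains an unstable step, and unstable steps occupy at most a fraction $C\eta^{m-1/2}/\sigma^m$ of $I$.*

The first consequence is that a clock is asymptotically as harmful as an adversary.

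**Theorem 2.** *Suppose that the entries of $W$ are linearly independent over $\mathbb Q$. For a sufficiently small fixed $h_0$, criterion (7) holds for all $h\le h_0$, and*
$$h_+/\sigma\to1\qquad(\mu\downarrow0).$$

*Proof.* Fix $\varepsilon>0$. Suppose that $(1+\varepsilon)\sigma\le h\le\eta_0$ and $K(h)\cap h\mathbb Z^m=\emptyset$. With $\eta=h-\sigma$, we have $h/\eta\le1+1/\varepsilon$. Lemma 5(a) gives a nonzero $k$, in a finite set depending only on ε, with
$$|k\cdot W|\le C\sqrt{(1+1/\varepsilon)h}.$$
Since $k\cdot W\ne0$, this is impossible for $h$ up to some $h(\varepsilon)\in(0,\eta_0]$.

Choose $h_0\le h(\delta)$. By (6), both sides of (7) are false on $[(1+\delta)\sigma,h_0]$, and Theorem 1 covers smaller steps. For any $\varepsilon>0$ we eventually have $(1+\delta)\sigma\le h(\varepsilon)$, and then $h_+\le(1+\varepsilon)\sigma$. ∎

Under this hypothesis, the mean-delay prediction of Section II overestimates the stable range by an asymptotic factor of at least two. We use this cutoff $h_0$ whenever the theorem applies.

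The proof has a quantitative form. Suppose that $|k\cdot W|\ge c|k|^{-\nu}$ for all nonzero $k\in\mathbb Z^m$. A stable step $h=\sigma+\eta\le h_0$ satisfies $h\le2\sigma$. If $\eta\ge\sigma^2$, Lemma 5(a) gives $(\eta/\sigma)^\nu\le C\sigma/\sqrt\eta$. Therefore
$$h_+-\sigma\le C\sigma^{1+1/(2\nu+1)}.\tag{8}$$

For two transitions per revolution, as in [1], the first unstable step can be located without any arithmetic hypothesis. We need only the *twist condition* that $T,W$ are linearly independent. It says that the fraction of time spent in each mode varies in the neutral direction.

**Theorem 3.** *Let $m=2$, and suppose that $T,W$ are linearly independent.*

1. *Every interval of length $C\sigma^2$ in $[\sigma,\sigma+c\sigma^{4/3}]$ contains both stable and unstable steps. In particular,*
$$\sigma\le h_-\le\sigma+C\sigma^2.$$
2. *The exponent 2 is optimal: $\limsup_{\mu\downarrow0}(h_--\sigma)/\sigma^2>0$.*
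3. *If the slope of $W$ is badly approximable, meaning that $|k\cdot W|\ge c/|k|$ for all nonzero $k\in\mathbb Z^2$, then*
$$c\sigma^{4/3}\le h_+-\sigma\le C\sigma^{4/3}.$$

*Proof.* Since $T,W$ form a basis, $w(X,Y,\rho)\ge c\min(X,Y)$. Take an interval of length $2C_1\sigma^2$ in $[\sigma,\sigma+c_1\sigma^{4/3}]$. Its right half is $I=[\sigma+\eta,\sigma+\eta+L]$, with $\eta\ge L=C_1\sigma^2$. For large $C_1$, Lemma 5(b) applies. The fraction of unstable steps in $I$ is at most $Cc_1^{3/2}$, which is less than 1 for small $c_1$. This proves part 1.

Let $h=\sigma+\eta$ be unstable, with $\eta\le\sigma^2$. Theorem 1 gives $N\in\mathbb Z^2$ with $hN\in K(h)$. By Lemma 4,
$$|N-T_\mu/\sigma|\le C\sqrt\eta/\sigma+C\eta/\sigma^2\le C\sqrt\eta/\sigma.$$
The first entry of $T_\mu/\sigma$ is continuous and tends to infinity, so it lies in $\mathbb Z+\frac12$ along a sequence $\mu\downarrow0$. Along that sequence, $\eta\ge c\sigma^2$. This proves part 2.

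Part 3 follows from part 1 and from (8) with $\nu=1$. ∎

In particular, the set of stable steps has at least $c\sigma^{-2/3}$ components. Bisection on the step therefore need not find the first unstable one.

For more transitions, call a linearly independent pair $(T,W)$ *typical* if, for every $\nu>0$, there is $c_\nu>0$ with
$$|k\cdot T|\,|k\cdot W|\ge c_\nu|k|^{2-m-\nu}\qquad(k\in\mathbb Z^m\setminus\{0\}).$$
Almost every pair is typical. Indeed, within a bounded set, the pairs that violate this inequality for a given $k$ and $c_\nu=1$ have measure $O(|k|^{-m-\nu}\log(2|k|))$, so the Borel–Cantelli lemma applies.

**Theorem 4.** *Let $m\ge4$, let $(T,W)$ be typical, and put*
$$\alpha=1+\frac3{2m-1},\qquad\gamma=1+\frac1{2m-1}.$$

1. *We have $h_+-\sigma=\sigma^{\gamma+o(1)}$ as $\mu\downarrow0$.*
2. *For each $\varepsilon>0$, we have $h_--\sigma\le\sigma^{\alpha-\varepsilon}$ for all small μ.*
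3. *For each $\varepsilon>0$, we have $h_--\sigma\ge\sigma^{\alpha+\varepsilon}$ outside a set of parameters of Lebesgue density zero at $\mu=0$.*

The proof is in the Appendix.

The quadratic upper bound also has a version for a single system, without Assumptions 1–3. Its input is a curve of closed orbits of the kind searched in [1, Section V].

**Proposition 1.** *Let $\mathcal S$ have MSD $\sigma>0$. Let $\Pi_0>0$, $L_1,L_2\ge0$ and $\theta_0$ be given, and suppose that $B=1+(2L_1+L_2)/\Pi_0$ satisfies $2B\sigma\le\Pi_0$. Suppose that, for each θ with $|\theta-\theta_0|\le\sigma/\Pi_0$, there is a closed orbit with two transitions per period such that:*

- *it spends a fraction θ of its period in mode 2;*
- *its period satisfies $|\Pi(\theta)-\Pi_0|\le L_1|\theta-\theta_0|$;*
- *it is outside the active domain only during a delay of at most $\sigma+L_2(\theta-\theta_0)^2$ immediately before each transition.*

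*Then $\sigma\le h_-\le\sigma+2B\sigma^2/\Pi_0$.*

Finally, we return to the example.

**Proposition 2.** *For each small $\zeta>0$, there is $F_0=2\pi\zeta+O(\zeta^3)$ such that system (1), with $\mu=F_0-F$, satisfies Assumptions 1–3 with $m=2$. The vectors $T,W$ are linearly independent, and the slope of $W$ is badly approximable for a dense set of small ζ.*

Thus parts 1 and 2 of Theorem 3 hold for the oscillator at every small damping. Part 3 and Theorem 2 hold for a dense set of small dampings.

## VI. Conclusion

Near a nondegenerate fold of crossing cycles, a clock differs from an adversary by an integrality constraint on the dwell times. Under the non-resonance conditions above, this constraint changes the stability threshold only by a lower-order term. The MSD is then the correct step-size bound to leading order.

Our exact criterion does not cover grazing or sliding cycles, or transitions whose delay has no first-order effect. It also does not cover the limit of vanishing dissipation, which is the natural one for the bouncing ball of [1]. In that limit, only Proposition 1 is available, when its hypotheses hold. The truncation error of an integrator is not modelled here.

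## References

[1] B. Legat, C. Gomes, P. Karalis, R. M. Jungers, E. M. Navarro-López and H. Vangheluwe, "Stability of planar switched systems under delayed event detection," arXiv:2009.04505, 2020.

[2] L. Hetel et al., "Recent developments on the stability of systems with aperiodic sampling: An overview," *Automatica*, vol. 76, pp. 309–335, 2017.

[3] A. V. Proskurnikov, "Does sample-time emulation preserve exponential stability?" in *Proc. HSCC*, 2020.

[4] Ya. Z. Tsypkin, *Relay Control Systems*. Cambridge University Press, 1984.

[5] K. J. Åström, "Oscillations in systems with relay feedback," in *Adaptive Control, Filtering, and Signal Processing*. Springer, 1995, pp. 1–25.

[6] A. Gelb and W. E. Vander Velde, *Multiple-Input Describing Functions and Nonlinear System Design*. McGraw-Hill, 1968.

[7] K. Tong, C. Grussler and M. S. Chong, "Self-sustained oscillations in discrete-time relay feedback systems," presented at IAAC Graduate Students in Systems and Control, 2025.

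[8] P. Glendinning and P. Kowalczyk, "Transition from stable orbit to chaotic dynamics in hybrid systems of Filippov type with digital sampling," arXiv:0901.3069, 2009.

[9] R. Goebel, R. G. Sanfelice and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[10] R. K. Goebel and A. R. Teel, "Chain transitivity in generalized hybrid dynamics with application to simulation and stochastic approximation of hybrid systems," arXiv:2604.08807, 2026.

[11] L. Grüne and M. A. Müller, "On the relation between strict dissipativity and turnpike properties," *Systems & Control Letters*, vol. 90, pp. 45–53, 2016.

[12] R. Kannan and L. Lovász, "Covering minima and lattice-point-free convex bodies," *Annals of Mathematics*, vol. 128, pp. 577–602, 1988.

[13] C. Robinson, *Dynamical Systems: Stability, Symbolic Dynamics, and Chaos*. CRC Press, 1998.

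## Appendix: Proofs

**Proof of Lemma 1.** If $x(t)\notin\mathrm{Dom}(q(t))$, the trajectory was on $G$, in the same mode, at most $H$ time units earlier. On compact sets, the mode can therefore be wrong only within distance $CH$ of $G$.

This has two consequences. First, the mode near $x^*$ is 1. A quadratic Lyapunov function then gives Lyapunov stability, and an open ball around $x^*$ from which all trajectories converge, uniformly in small $\mu,H$. Second, locally uniform limits of trajectories as $\mu,H\to0$ are Filippov solutions of $\mathcal S^0$.

Suppose that the remaining claim fails along $\mu_i,H_i\to0$. The corresponding trajectories $x_i$ avoid the ball and lie outside $U$ at arbitrarily late times. Choose $t_i\ge i$ such that $x_i(t_i)\notin U$ and $x_i$ stays in the compact set of Assumption 1(b) after time $t_i-i$.

By the Arzelà–Ascoli theorem, a subsequence of $x_i(t_i+\cdot)$ converges to a bounded Filippov solution on $\mathbb R$. This solution avoids the ball and is outside $U$ at time 0, contrary to Assumption 1(d). ∎

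**Proof of Lemma 2.** Let $\lambda(z,H,\mu)$ be the eigenvalue of $\partial_zP_\mu(z,Hu)$ near 1. We solve
$$P_\mu(z,Hu)=z,\qquad\lambda(z,H,\mu)=1.$$
Let $(\dot z,\dot H)$ lie in the kernel of the linearization with respect to $(z,H)$ at the origin. Applying $\ell$ to the first equation gives $(\beta\cdot u)\dot H=0$. Hence $\dot H=0$ and $\dot z$ is a multiple of $e$. Since $\partial_z\lambda\,e=-2a\neq0$, the second equation gives $\dot z=0$. The implicit function theorem yields $z_\mu,H_\mu$, and differentiation gives $(\beta\cdot u)H_0'=b$.

Write $A_\mu,a_\mu,\beta_\mu$ for the analogues of $A,a,\beta$ at $(z_\mu,H_\mu u)$. The matrix $A(I-e\ell)$ has spectral radius less than 1, so it is a strict contraction in some norm. By continuity, $\|A_\mu y\|\le\lambda_0\|y\|$ on $\ker\ell_\mu$ for a fixed $\lambda_0<1$.

Put $\Delta=d-H_\mu u$, and let $(\xi^+,y^+)$ be the coordinates of $P_\mu(z,d)$. For μ small in terms of $r$, Taylor's formula gives
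$$\xi^+\le\xi-a\xi^2+\beta\cdot\Delta+CrE,$$
$$\|y^+\|\le\lambda_0\|y\|+C(\xi^2+r\|y\|+|\Delta|),$$
with $C$ independent of $r$.

If $\beta_j<0$, then $\Delta_j\ge0$. If $\beta_j>0$, then $\Delta_j\le H-H_\mu$. With $\beta_*=\min_j|\beta_j|$, it follows that
$$\beta\cdot\Delta\le-\beta_*|\Delta|+C\max(H-H_\mu,0).$$
The increment of $V$ is therefore at most
$$-(a-C\kappa)\xi^2-\kappa(1-\lambda_0)\|y\|-(\beta_*-C\kappa)|\Delta|+CrE+C\max(H-H_\mu,0).$$
Choosing κ small, and then $r$ small, proves (3). ∎

**Proof of Lemma 3.** Write $h=\sigma+\eta$. By Lemma 1, after discarding an initial segment we have sequences (2) with $|z_i|,|d_i|\le r$. Since transitions occur at ticks, $\tau_i\in h\mathbb Z^m$. Put
$$V_i=V(z_i),\qquad\widehat E_i=E(z_i,d_i)+E(z_{i+1},d_{i+1}).$$
By (3) and (5),
$$V_{i+2}-V_i\le-c\widehat E_i+C\eta,\qquad|\tau_i-T_\mu-V_iW_\mu|\le C\widehat E_i.\tag{9}$$

Choose $j$ with $W_j\ne0$. The set
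$$\Lambda=\{s\in\mathbb R:(T_\mu+sW_\mu)_j\in h\mathbb Z\}$$
is an arithmetic progression with spacing at least $ch$. The second inequality in (9) gives $\mathrm{dist}(V_i,\Lambda)\le C\widehat E_i$. Hence there is $C_1$, independent of δ, such that:

- $V_{i+2}\le V_i+C_1\eta$ for every $i$;
- $V_{i+2}\le V_i$ whenever $\mathrm{dist}(V_i,\Lambda)>C_1\eta$.

Suppose that $\eta>0$. Call a closed interval $J$ a *barrier* if it has length $C_1\eta$ and distance greater than $C_1\eta$ from Λ. For a barrier, $V_i\le\max J$ implies $V_{i+2}\le\max J$. This follows from the first property when $V_i<\min J$, and from the second when $V_i\in J$.

Choose δ so small that the spacing of Λ exceeds $8C_1\eta$. An interval of length $6C_1\eta$ then meets at most one component of the closed $C_1\eta$-neighbourhood of Λ, so it contains a barrier. Applying this to $[V_i,V_i+6C_1\eta]$ gives $V_{i+2l}\le V_i+6C_1\eta$ for all $l\ge0$. One further use of (3) yields
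$$V_{i'}\le V_i+C\eta\qquad(i'\ge i).$$
For $\eta=0$, this inequality follows directly from (3).

The sequence $V_i$ is bounded, so $\limsup V_i-\liminf V_i\le C\eta$. The first inequality in (9) now gives $\limsup\widehat E_i\le C\eta$. The second then gives
$$\limsup|\tau_{i+1}-\tau_i|\le C\eta.$$
For small δ, the right side is less than $h$. Distinct points of $h\mathbb Z^m$ are at least $h$ apart, so $\tau_i$ is eventually constant. ∎

**Proof of Lemma 4.** For $\tau\in K(\sigma+\eta)$, apply (3) to $(Z_\mu(\tau),D_\mu(\tau))$. The left side vanishes, so $E\le C\eta$ and $|V|\le C\sqrt\eta$. By (5),
$$\tau=T_\mu+O(\sqrt\eta)W_\mu+O(\eta).$$
This proves the first claim. If $\eta\ge\sigma^2$, then $\sqrt\eta\,|W_\mu-W|\le C\eta$. We may therefore interchange $W_\mu$ and $W$ in either inclusion, at the cost of changing constants. The outer inclusion follows.

For the inner inclusion, write $D'=D_\mu'(T_\mu)$ and $Q=\frac12D_\mu''(T_\mu)(W_\mu,W_\mu)$. The tangent space to $\mathcal M_\mu$ at $(z_\mu,\sigma u)$ is given by
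$$(A_\mu-I)\dot z+\partial_dP_\mu\,\dot d=0.$$
It contains $(e_\mu,0)$, and its projection to the delay coordinates is $\beta_\mu^\perp$. Thus $D'W_\mu=0$ and $\mathrm{Im}\,D'=\beta_\mu^\perp$.

Along $\tau=T_\mu+sW_\mu$, we have
$$Z_\mu=z_\mu+se_\mu+O(s^2),\qquad D_\mu=\sigma u+s^2Q+O(s^3).$$
The terms of order $s^2$ in $\ell_\mu(P_\mu(Z_\mu,D_\mu)-Z_\mu)=0$ give $\beta_\mu\cdot Q=a_\mu>0$.

Fix $\omega\in(0,1)^m$ with $\beta\cdot\omega>0$, and put $s_0=(\beta_\mu\cdot\omega/a_\mu)^{1/2}$. Then $\omega=s_0^2Q+D'v_0$ for some $v_0$. We can take $v_0$ bounded uniformly in μ, because $D'$ has rank $m-1$ also at $\mu=0$. For $|s|,|v|\le1$, Taylor's formula gives
$$D_\mu\big(T_\mu+\sqrt\eta(s_0+s)W_\mu+\eta(v_0+v)\big)=\sigma u+\eta\big(\omega+O(|s|+|v|+\sqrt\eta)\big).$$
For small $s,v,\eta_0$, this lies in $\sigma u+(0,\eta)^m\subset[0,\sigma+\eta]^m$. Take $\tau_\eta=T_\mu+\sqrt\eta\,s_0W_\mu+\eta v_0$. ∎

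**Proof of Lemma 5.** The flatness theorem [12] provides a constant $w_m$ with the following property. If a convex body in $\mathbb R^m$ contains no integer point, then for some nonzero $k\in\mathbb Z^m$ its image under $x\mapsto k\cdot x$ has length at most $w_m$.

For part (a), Lemma 4 shows that $K(h)/h$ contains a translate of $c\mathcal B(0,\sqrt\eta/h,\eta/h)$. Apply the flatness theorem to this body.

For part (b), we first record a counting bound. Let $\mathcal B=\mathcal B(X,Y,\rho)$, with $X,Y\ge\rho$ and $w(X,Y,\rho)>w_m$. Every translate of $\mathcal B$ meets $\mathbb Z^m$, so $\mathcal B$ contains a measurable fundamental domain of $\mathbb Z^m$. The translates of this domain by the integer points of $x+C\mathcal B$ are disjoint and lie in $x+(C+1)\mathcal B$. Comparing volumes gives
$$\#\big(\mathbb Z^m\cap(x+C\mathcal B)\big)\le C'XY\rho^{m-2}.\tag{10}$$

Now set
$$\Omega=\bigcup_{h\in I}K(h)/h,\qquad\mathcal B=\mathcal B(L/\sigma^2,\sqrt\eta/\sigma,\eta/\sigma).$$
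Since $K$ is increasing, Lemma 4 gives, for $h\in I$,
$$\tau_\eta/h+c\mathcal R_\eta/\sigma\subset K(h)/h\subset T_\mu/h+C\mathcal R_\eta/\sigma.$$
The values $1/h$ fill an interval of length comparable to $L/\sigma^2$. Both $T_\mu$ and $\tau_\eta$ have the form $T+O(\sqrt\eta)W+O(\sigma)$. If $|t|\le\varepsilon L/\sigma^2$, replacing $tT_\mu$ or $t\tau_\eta$ by $tT$ therefore makes an error in $C\varepsilon\mathcal R_\eta/\sigma$, because $L\le\eta\le\sigma$.

Taking ε small shows that Ω contains a translate of $c\mathcal B$. Taking $\varepsilon=1$ shows that Ω lies in a translate of $C\mathcal B$. For large $C_0$, flatness gives an integer point in Ω, and (6) gives an unstable step. By (10), Ω has at most $CL\eta^{m-3/2}/\sigma^{m+1}$ integer points.

Choose a linear functional φ with $\varphi(T)=1$ and $\varphi(W)=0$. If $h\in I$ and $hN\in K(h)$, then
$$h\varphi(N)=\varphi(T_\mu)+O(\eta).$$
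Thus $\varphi(N)\ge c/\sigma$, and a given $N$ accounts for a set of steps of diameter at most $C\sigma\eta$. By Theorem 1, every unstable step in $I$ arises in this way. The unstable steps in $I$ therefore have measure at most $CL\eta^{m-1/2}/\sigma^m$. ∎

**Proof of Theorem 4.** It suffices to consider small ε. We use the identities
$$\alpha(m-\tfrac12)=m+1,\qquad\gamma(m-\tfrac12)=m.$$

If $w(X,Y,\rho)\le C$, then some nonzero $k$ satisfies $|k|\le C/\rho$ and $|k\cdot T||k\cdot W|\le C^2/(XY)$. Typicality then gives $XY\rho^{m-2}\le C_\nu\rho^{-\nu}$ for every $\nu>0$. Consequently, for any fixed $\varepsilon'>0$,
$$\rho\ge c\sigma,\quad XY\rho^{m-2}\ge\sigma^{-\varepsilon'}\quad\Longrightarrow\quad w(X,Y,\rho)\to\infty\quad(\sigma\to0).\tag{11}$$

Take $L=\eta$ in Lemma 5(b), so that $XY\rho^{m-2}=\eta^{m-1/2}/\sigma^{m+1}$. By (11), the lemma applies with $\eta=\frac12\sigma^{\alpha-\varepsilon}$. This proves part 2.

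It also applies with $\eta=\sigma^{\gamma+\varepsilon}$. The fraction of unstable steps in $[\sigma+\eta,\sigma+2\eta]$ then tends to zero, so $h_+-\sigma\ge\sigma^{\gamma+\varepsilon}$. Typicality also implies $|k\cdot W|\ge c_\nu|k|^{1-m-\nu}$ for every $\nu>0$, so (8) gives the matching upper bound. This proves part 1.

For part 3, Lemma 2 and (4) allow us to use σ as a smooth parameter. Write $T_\mu=T+\sigma T'+O(\sigma^2)$. Restrict to $\sigma\in[s,2s]$ and put $\eta=(2s)^{\alpha+\varepsilon}$. We have $\eta\ge\sigma^2$, since $\alpha+\varepsilon<2$.

Suppose that $h_--\sigma<\sigma^{\alpha+\varepsilon}$. Theorem 1 and Lemma 4 give $h\in[\sigma,\sigma+\eta]$ and $N\in\mathbb Z^m$ such that
$$h(N-T')\in T+C\mathcal R_\eta.\tag{12}$$
Hence $N$ lies in $T'+C\mathcal B(1/s,\sqrt\eta/s,\eta/s)$, a set independent of σ. For this body,
$$XY\rho^{m-2}=\eta^{m-3/2}/s^m\asymp s^{1-\alpha+\varepsilon(m-3/2)}.$$
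The exponent is negative, so (11) and (10) apply. There are therefore at most $C\eta^{m-3/2}/s^m$ possible vectors $N$.

Applying φ to (12) shows that each $N$ confines σ to within $C\eta$ of $1/\varphi(N-T')$. The exceptional values in $[s,2s]$ thus have measure at most
$$C\eta^{m-1/2}/s^m\le Cs^{1+\varepsilon(m-1/2)}.$$
Summing over dyadic intervals proves part 3. ∎

**Proof of Proposition 1.** Put
$$B'=\frac{L_1+L_2/2}{\Pi_0},\qquad N=\Big\lfloor\frac{\Pi_0}{\sigma}-B'\Big\rfloor\ge\frac{\Pi_0}{2\sigma}.$$
Choose $\theta\in N^{-1}\mathbb Z$ with $|\theta-\theta_0|\le1/(2N)\le\sigma/\Pi_0$, and set $h=\Pi(\theta)/N$. Since $B'\sigma\le\Pi_0-N\sigma\le(B'+1)\sigma$, we have
$$\frac{L_2\sigma}{2\Pi_0}\le N(h-\sigma)\le B\sigma.$$
It follows that $L_2(\theta-\theta_0)^2\le h-\sigma\le2B\sigma^2/\Pi_0$. The corresponding orbit has delays at most $h$ and dwell times in $h\mathbb Z$. The argument for (6) shows that $h$ is unstable. ∎

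**Proof of Proposition 2.** The plant is Hurwitz and its input is bounded. This gives Assumptions 1(a) and 1(b), and Assumption 3 for any cycle.

*Closed orbits.* Between transitions, $v=\dot x$ solves $\ddot v+2\zeta\dot v+(1+\zeta^2)v=0$. Call $|\dot v|$ the *speed*. Each undelayed crossing of $v=1$ increases the speed by $F$.

An arc from $v=1$ to $v=1$ lasts a time $t\in(0,\pi)$ if it lies above that line, and $t\in(\pi,2\pi)$ if it lies below. Its initial slope is $-\zeta+\chi(t)+\psi(t)$ and its final slope is $-\zeta+\chi(t)-\psi(t)$, where
$$\psi(t)=\frac{\cosh\zeta t-\cos t}{\sin t},\qquad\chi(t)=\frac{\sinh\zeta t}{\sin t}.$$
An upper arc of duration $t_1$ and a lower arc of duration $t_2$ therefore close up exactly when
$$\psi(t_1)+\psi(t_2)=0,\qquad F=\chi(t_1)-\chi(t_2).\tag{13}$$

Suppose that $F\le7\zeta$. The second equation gives $t_1/\sin t_1+t_2/|\sin t_2|\le7$. This keeps $t_1$ away from π, and $t_2$ away from π and $2\pi$. The first equation then keeps $t_1$ away from 0.

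On the resulting compact set, expand (13) in $\zeta^2$, using $\psi(t)=\tan(t/2)+\zeta^2t^2/(2\sin t)+O(\zeta^4)$. The implicit function theorem gives a single analytic curve,
$$t_2=2\pi-t_1+2\pi\zeta^2(\pi-t_1)\cot(t_1/2)+O(\zeta^4),\qquad\frac F\zeta=\frac{2\pi}{\sin t_1}+O(\zeta^2).$$
Along this curve, $F$ has a unique, nondegenerate minimum $F_0$, at $t_1=\pi/2+O(\zeta^2)$. The nearby solutions are crossing orbits, since their arcs are $C^1$-close to those of $v=\sqrt2\cos(t-\pi/4)$. Let Γ be the orbit at $F_0$.

*The fold.* Use as coordinate the speed $z$ on arrival at an upward crossing. Along the curve, $z=\tan(t_1/2)+O(\zeta)$ in $C^1$, so the curve is locally a graph $F=\widehat F(z)$. The final speed of an arc near Γ has positive derivative with respect to its initial speed, so $\partial_FP>0$. Thus, at zero delay, $P-z$ is a smooth positive multiple of $F-\widehat F(z)$. This gives $A=1$ and $a,b>0$.

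Consider a crossing with arrival speed $z'$ and delay $d$. Extend the outgoing arc back to $v=1$. Its intersection with that line is shifted in $x$ by $Fd/(z'+F)+O(d^2)$. This shift lowers the outgoing speed at the upward crossing and raises it at the downward one. Hence $\beta_1<0<\beta_2$, and Assumption 2 holds.

Since $\widehat F'=0$ at Γ, the vector $W$ is tangent to the curve $(t_1,t_2)$. Therefore
$$T=(\pi/2,3\pi/2)+O(\zeta^2),\qquad W_2/W_1=-1-\pi(\pi+2)\zeta^2+O(\zeta^4).$$
These vectors are linearly independent. The slope of $W$ is a nonconstant analytic function of ζ, and badly approximable numbers are dense. This proves the last claim of the proposition.

*Global behaviour.* It remains to verify Assumption 1(d) at $F=F_0$. The line $v=1$ consists of crossing points, except for the segment on which the mode-1 acceleration lies in $[-F,0]$.

A Filippov solution that meets this segment must leave it, because $\dot x=1$ there. It enters $v<1$ with speed at most $2F$, either directly or after one upper arc. Here we use that $\dot v^2+(1+\zeta^2)v^2$ decreases along arcs. On the other hand, a lower arc that returns to $v=1$ after time $t\in(\pi,2\pi)$ starts with speed
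$$\zeta+\frac{e^{\zeta t}-\cos t}{|\sin t|}\ge\sqrt{e^{2\zeta t}-1}\ge\sqrt{2\pi\zeta}>2F$$
for small ζ. Every solution that meets the segment therefore converges to the origin.

Now take a solution that is bounded on $\mathbb R$ and does not converge to the origin. It cannot remain in one mode for all large positive times, because the equilibria of both modes lie in $v<1$ and that of mode 1 is the origin. It cannot do so for all large negative times either, since boundedness would force it to be that mode's equilibrium.

Its upward crossings thus form a bounded bi-infinite orbit of an increasing return map. This sequence is monotone, and its two limits correspond to periodic solutions satisfying (13). Both limits must be Γ. The sequence is therefore constant, and the solution runs along Γ. ∎
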